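# Optimal eigenvector estimation in the ultra-high-dimensional generalized spiked covariance model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the threshold and eigenvector overlap of principal component analysis can be improved in the generalized spiked model $Y=\widetilde\Sigma^{1/2}X$ with $p\asymp n^\alpha$, for every $\alpha>1$. The population eigenbasis is unknown and Haar distributed, and the limiting bulk spectrum has at least three support points. For a class of smooth symmetric entry distributions, we find the largest asymptotic overlap of any estimator, and a spectral estimator that attains it. For every non-Gaussian distribution in the class, the optimal threshold is strictly below that of the sample covariance matrix. We also prove a bound for arbitrary $X$ independent of the eigenbasis, and show that it is best possible.

## 1 Introduction

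Principal component analysis (PCA) estimates the leading eigenvectors of a population covariance matrix by those of the sample covariance matrix. This is consistent when the dimension $p$ is fixed and the sample size $n$ grows. When $p$ grows as well, a sample eigenvector retains only part of its target direction, and weak directions are lost. Johnstone's spiked model [11] quantifies both losses.

Seo [20] recently computed them for data of the form
$$Y=\widetilde\Sigma^{1/2}X,\qquad p\asymp n^\alpha,\quad \alpha>1. \tag{1.1}$$
Here $X$ has i.i.d. standardized entries, and $\widetilde\Sigma$ has finitely many spikes above a general bounded bulk. Let $\phi=p/n$, write the $i$th spike as $\theta_i\phi^{1/2}$, and let $\mathfrak m_1,\mathfrak m_2$ be the first two moments of the bulk spectrum. To leading order, [20, Section 3] shows that an outlier appears when $\theta_i>\sqrt{\mathfrak m_2}$. The sample and population eigenvectors then satisfy
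$$\phi^{1/2}\langle\widetilde{\mathbf u}_i,\mathbf v_i\rangle^2\to\frac1{\mathfrak m_1}\Big(\theta_i-\frac{\mathfrak m_2}{\theta_i}\Big). \tag{1.2}$$

Neither the threshold nor the overlap depends on the entry distribution. However, both describe one particular estimator. In this paper we find the best values that any estimator can achieve when nothing is known about the eigenbasis.

### 1.1 Related works

The outlier transition is due to Baik, Ben Arous and Péché [1], and the eigenvector overlap to Paul [16]. Polynomially growing $p$ was treated in [4] for a white bulk, and in [8, 20] for a general bulk.

For independent non-Gaussian noise, applying the score function to each entry improves PCA. This was found for Wigner models by Lesieur, Krzakala and Zdeborová [13] and by Perry, Wein, Bandeira and Moitra [17]; see [9] for rectangular models. The closest work is that of Jung, Chung and Lee [12]. They study (1.1) with a white bulk and $p\asymp n$, and optimize over entrywise transformations. With a general bulk in an unknown basis, all coordinates of an observation are mixed by an unknown full-rank matrix, so that analysis does not apply.

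Montanari and Wu [15] obtained information-theoretic limits at diverging aspect ratio for additive white Gaussian noise. Additive rotationally invariant noise is studied in [2, 7]. For Gaussian entries, the optimality of sample eigenvectors under an invariant prior follows from a standard equivariance argument; see [6]. For non-Gaussian entries, the noise in (1.1) is neither independent nor rotationally invariant. We know of no earlier determination of the optimal threshold or overlap in that case.

### 1.2 An overview of main results

Let $t$ and $\tau^2$ be the mean and variance of the square roots of the bulk eigenvalues. A single entry of $Y$ behaves like $tx+\tau z$, where $x$ is an entry of $X$ and $z$ is an independent standard Gaussian. Since $t>0$, mixing never erases the non-Gaussianity of $x$. The dependence between entries also survives in the answer.

Under Assumption 2.1, Theorem 3.3 shows that the optimal replacement for (1.2) is
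$$\mathcal I\Big(\theta_i-\frac{\theta_*^2}{\theta_i}\Big)_+.$$
Here $\mathcal I$ is the Fisher information of $tx+\tau z$, and $\theta_*$ is given by the quadratic minimization (2.2). Unless $x$ is Gaussian, $\mathcal I>1/\mathfrak m_1$ and $\theta_*^2<\mathfrak m_2$. Theorem 3.4 gives the best improvement over all entry distributions. In Example 3.5, the threshold can be lowered by a factor of more than twelve.

For the impossibility result, we integrate by parts in the posterior distribution. This shows that the estimable part of the vector of principal component scores lies in one approximate eigenspace of an explicit $n\times n$ matrix. Theorem 3.2 then identifies that eigenspace.

The results concern estimation. We do not prove that testing is impossible below $\theta_*$, and we do not find the exact threshold for each discrete or asymmetric distribution.

**Organization.** Section 2 defines the model and the constants. Section 3 states the results. Appendix A estimates entrywise functions of the data, and Appendix B proves the theorems.

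**Notation.** We put $\epsilon=\phi^{-1/2}$ and $\eta=\epsilon+n^{-1/2}$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. For matrices, $\langle A,B\rangle=\operatorname{tr}A^\top B$, and $A\circ B$ is the entrywise product. Scalars are identified with multiples of the identity. Limits of random variables are in probability.

## 2 Model

### 2.1 Spiked covariance matrix model and assumptions

We observe $Y=\widetilde\Sigma^{1/2}X\in\mathbb R^{p\times n}$, where
$$\widetilde\Sigma^{1/2}=VDV^\top,\qquad D=\operatorname{diag}(s_1,\dots,s_p),\qquad V=[\mathbf v_1\cdots\mathbf v_p].$$
The number $r$ of spikes is fixed. Let $\pi$ be the empirical distribution of $s_{r+1},\dots,s_p$, and write $\pi(F)=\int F(s)\,\pi(\mathrm ds)$.

**Assumption 2.1.**

(i) *Dimensionality.* $p\asymp n^\alpha$ for a fixed $\alpha>1$.

(ii) *Bulk.* The numbers $s_j$, $j>r$, lie in a fixed compact subset of $(0,\infty)$. The measure $\pi$ converges weakly to a measure with at least three support points.

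(iii) *Spikes.* $s_i=(\theta_i\phi^{1/2})^{1/2}$ for $i\le r$, with fixed $\theta_1>\dots>\theta_r>0$.

(iv) *Eigenbasis.* $V$ is Haar distributed on $O(p)$ and independent of $X$.

(v) *Entries.* The entries of $X$ are i.i.d. with variance one and a fixed density $e^{-\mathcal V}$. Here $\mathcal V(x)=a_0x^2/2+\mathcal U(x)$ with $a_0>0$, and $\mathcal U$ is even and smooth, with every derivative of positive order bounded.

**Remark 2.2.** Conditionally on $V$, this is the model of [20], with $X$ rescaled and subcritical spikes allowed. Condition (v) covers every symmetric compactly supported law convolved with a Gaussian of any positive variance, after standardization. Estimators may use $D$ and the entry distribution.

### 2.2 A scalar channel and the optimal threshold

Set $t=\pi(s)$, $\mathfrak m_1=\pi(s^2)$, $\mathfrak m_2=\pi(s^4)$ and $\tau^2=\mathfrak m_1-t^2$. Let $x$ have the entry distribution, let $z\sim N(0,1)$ be independent of $x$, and put $y=tx+\tau z$. Let $\psi=\psi(y)$ be minus the logarithmic derivative of the density of $y$, and let $\mathcal I=\mathbb E\psi^2$. Integration by parts gives $\mathbb E[y\psi]=1$ and $\mathbb E[z\mid y]=\tau\psi$. Hence
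$$1/\mathfrak m_1\le\mathcal I<1/\tau^2.$$
Equality on the left holds exactly when $y$, and therefore $x$, is Gaussian.

For non-Gaussian $x$, define
$$h(y)=\frac{t(\mathcal Iy-\psi(y))}{\mathfrak m_1\mathcal I-1},\qquad \nu=\frac{1-\tau^2\mathcal I}{\mathfrak m_1\mathcal I-1}. \tag{2.1}$$
Then $\mathbb E[hx]=1$, $\mathbb E[hz]=0$ and $\mathbb E(h-x)^2=\nu$. This is the divergence-free denoiser used in orthogonal approximate message passing [14]. Define
$$\theta_*^2=\min_{b,c\in\mathbb R}\Big\{\pi\big((s^2+2bs+c)^2\big)+2\nu\,\pi\big((bs+c)^2\big)+\nu^2c^2\Big\}, \tag{2.2}$$
with minimizer $(b_*,c_*)$. For Gaussian $x$, put $h=0$, $b_*=c_*=0$ and $\theta_*^2=\mathfrak m_2$. Finally, let
$$\theta_{\min}^2=\min_{b,c\in\mathbb R}\pi\big((s^2+2bs+c)^2\big)>0. \tag{2.3}$$
These constants depend on $n$ through $\pi$, and they converge. In limit statements, the same symbols denote their limits.

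We next define the matrices to be diagonalized. Let $\mathcal F$ be the class of smooth functions $f(x,z)$ that, together with each derivative, are polynomially bounded uniformly in $n$. *Odd* and *even* refer to the map $(x,z)\mapsto(-x,-z)$. Put $Z=(Y-tX)/\tau$, and let $[f]$ be the $p\times n$ matrix with entries $f(X_{a\mu},Z_{a\mu})$. Thus $[f]$ is observable if $f$ depends only on $y$.

A *tensor* is a sum $\mathsf A=\sum A_{kl}f_k\otimes f_l$ over a fixed number of odd $f_k\in\mathcal F$, with bounded symmetric coefficients. Set
$$W[\mathsf A]=\frac1{\sqrt{np}}\sum_{k,l}A_{kl}\big([f_k]^\top[f_l]-p\,\mathbb E[f_kf_l]\big).$$
Tensors carry the inner product $(f_1\otimes f_2,f_3\otimes f_4)=\mathbb E[f_1f_3]\,\mathbb E[f_2f_4]$. Write
$$f^{\rm lin}=\mathbb E[fx]\,x+\mathbb E[fz]\,z,\qquad \hat f(s)=\mathbb E[fx]+\mathbb E[fz]\,\frac{s-t}\tau .$$
Let $\mathsf A^{\rm lin}=\sum A_{kl}f_k^{\rm lin}\otimes f_l^{\rm lin}$ and $q_{\mathsf A}=\sum A_{kl}\hat f_k\hat f_l$. Let $\ell(\mathsf A)$ be the coefficient of $s^2$ in $q_{\mathsf A}$. A second inner product is
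$$\Gamma(\mathsf A,\mathsf B)=\pi(q_{\mathsf A}q_{\mathsf B})+(\mathsf A-\mathsf A^{\rm lin},\mathsf B-\mathsf B^{\rm lin}).$$
Finally, put $\mathcal H_Y=\operatorname{span}(y,\psi)$ and
$$\mathsf A_*=y\otimes y+b_*(y\otimes h+h\otimes y)+c_*\,h\otimes h.$$

**Lemma 2.3.** *Suppose that Assumption 2.1 holds.*

*(1) $\ell(\mathsf A_*)=1$, and $\Gamma(\mathsf A_*,\mathsf B)=\theta_*^2\,\ell(\mathsf B)$ for all $\mathsf B\in\operatorname{Sym}^2\mathcal H_Y$.*

*(2) If $x$ is not Gaussian, then $\theta_{\min}^2<\theta_*^2<\mathfrak m_2$.*

*(3) If $x$ is not Gaussian, then $\inf_f\Gamma(f\otimes f,f\otimes f)>\theta_*^2$. The infimum is over odd $f=f(y)\in\mathcal F$ with $\ell(f\otimes f)=1$.*

*The strict inequalities also hold for the limiting values.*

*Proof.* The Gaussian case of (1) is immediate, so let $x$ be non-Gaussian. We have $\hat y=s$ and $\hat h=1$. The tensors in $\operatorname{Sym}^2\mathcal H_Y$ with $\ell=1$ are therefore
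$$\mathsf A=y\otimes y+b(y\otimes h+h\otimes y)+c\,h\otimes h.$$
With $h^\circ=h-x$,
$$\mathsf A-\mathsf A^{\rm lin}=(by+cx)\otimes h^\circ+h^\circ\otimes(by+cx)+c\,h^\circ\otimes h^\circ .$$
Hence $\Gamma(\mathsf A,\mathsf A)$ is the expression in (2.2), and (1) is the first-order condition.

At $b=c=0$, that expression equals $\mathfrak m_2$ and has $b$-derivative $4\pi(s^3)>0$. Thus $\theta_*^2<\mathfrak m_2$. Since $(b_*,c_*)\ne0$, the terms containing $\nu$ have positive sum, and (2) follows.

For (3), note that $\mathbb E[x\mid y]$ and $\mathbb E[z\mid y]$ lie in $\mathcal H_Y$. Projecting $f$ onto $\mathcal H_Y$ therefore preserves $\hat f$, and it does not increase
$$\Gamma(f\otimes f,f\otimes f)=\pi(\hat f^4)+(\mathbb Ef^2)^2-\pi(\hat f^2)^2 .$$
So the infimum is attained at some $f\in\mathcal H_Y$. If it equalled $\theta_*^2$, then $f\otimes f=\mathsf A_*$, and (1) would give $\Gamma(f\otimes f,h\otimes h)=0$. But this quantity equals $\tau^2+(\mathbb E[fh])^2>0$.

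The same arguments apply to the limit of $\pi$. ∎

## 3 Main results

**Definition 3.1 (Stochastic domination).** We write $A\prec B$, or $A=O_\prec(B)$, if for all fixed $d,K>0$ we have $\mathbb P(|A|>n^dB)\le n^{-K}$ for large $n$. The bound is uniform in any indices. We write $A=o_\prec(B)$ if $A\prec n^{-d}B$ for some $d>0$.

### 3.1 Eigenvalue locations

Let $\mathbf g_i=n^{-1/2}X^\top\mathbf v_i$, $i\le r$, be the normalized vectors of principal component scores.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds. Let $\mathsf A$ be a tensor with $\ell(\mathsf A)=1$ and $\Gamma(\mathsf A,\mathsf A)^{1/2}\to\vartheta$, and put $r_+=\#\{i:\theta_i>\vartheta\}$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $W[\mathsf A]$, with unit eigenvectors $\mathbf w_j$. Then $\lambda_{r_++1}\to2\vartheta$, and for $j\le r_+$ and $i\le r$,*
$$\lambda_j\to\theta_j+\frac{\vartheta^2}{\theta_j},\qquad \langle\mathbf w_j,\mathbf g_i\rangle^2\to\delta_{ij}\Big(1-\frac{\vartheta^2}{\theta_j^2}\Big).$$

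PCA corresponds to $\mathsf A=y\otimes y$, for which $\vartheta^2=\mathfrak m_2$. The tensor $\mathsf A_*$ gives $\vartheta=\theta_*$. Up to scaling and a multiple of the identity, $W[\mathsf A_*]$ is
$$Y^\top Y+b_*\big(Y^\top[h]+[h]^\top Y\big)+c_*[h]^\top[h].$$
Computing it requires only the entry distribution and the first four moments of $\pi$. For non-Gaussian entries, Lemma 2.3(3) shows that PCA after a single odd entrywise transformation in $\mathcal F$ has a strictly larger threshold.

### 3.2 Eigenvector projections

An *estimator* is a sequence of measurable functions of the data with values in the unit sphere of $\mathbb R^p$. Define
$$\mathfrak b_i^*=\mathcal I\Big(\theta_i-\frac{\theta_*^2}{\theta_i}\Big)_+ .$$

**Theorem 3.3.** *Suppose that Assumption 2.1 holds, and let $i\le r$.*

*(i) For every estimator $\hat{\mathbf v}=\hat{\mathbf v}(Y)$ and every $d>0$,*
$$\mathbb P\big(\phi^{1/2}\langle\hat{\mathbf v},\mathbf v_i\rangle^2>\mathfrak b_i^*+d\big)\to0 .$$

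*(ii) Suppose $\theta_i>\theta_*$. Let $\mathbf w_i$ be the $i$th eigenvector of $W[\mathsf A_*]$, and put $\hat{\mathbf v}_i=[\psi]\mathbf w_i/\|[\psi]\mathbf w_i\|$. Then $\phi^{1/2}\langle\hat{\mathbf v}_i,\mathbf v_i\rangle^2\to\mathfrak b_i^*$.*

Thus, under Assumption 2.1, (1.2) is optimal if and only if the entries are Gaussian. By averaging over $V$, part (i) also holds, for each estimator, along some deterministic sequence of eigenbases.

The next theorem makes no assumption on the entries.

**Theorem 3.4.** *Suppose that Assumption 2.1 (i)–(iv) holds, and let $i\le r$.*

*(i) For any distribution of $X$, every estimator $\hat{\mathbf v}=\hat{\mathbf v}(X,Y)$ and every $d>0$,*
$$\mathbb P\Big(\phi^{1/2}\langle\hat{\mathbf v},\mathbf v_i\rangle^2>\frac1{\tau^2}\Big(\theta_i-\frac{\theta_{\min}^2}{\theta_i}\Big)_++d\Big)\to0 .$$

*(ii) There are entry distributions satisfying Assumption 2.1 (v) for which $(\mathcal I,\theta_*)$ is arbitrarily close to $(\tau^{-2},\theta_{\min})$. Hence (i) is best possible, even for estimators that use only $Y$.*

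**Example 3.5.** Let the bulk eigenvalues be $1,4,9$ in equal proportions. Then $\mathfrak m_1=14/3$, $\mathfrak m_2=98/3$, $\tau^2=2/3$ and $\theta_{\min}^2=2/9$. The PCA threshold is $\sqrt{98/3}\approx5.72$ for every entry distribution allowed in [20]. The infimum of the optimal threshold over those distributions is $\sqrt2/3\approx0.47$. The prefactor $3/14$ in (1.2) can be raised arbitrarily close to $3/2$, and no further.

## Appendix A. Entrywise functions of the data

Assumption 2.1 is in force throughout this appendix. Let $\partial$ denote differentiation in $x$ at fixed $y$, and $\partial_z$ differentiation in $z$ at fixed $x$. Let $\rho(x\mid y)$ be the conditional density, and define
$$\zeta=x-\mathbb E[x\mid y],\qquad \gamma=-\partial\log\rho=\mathcal V'(x)-\frac{tz}\tau,\qquad \kappa=\frac1{\rho(x\mid y)}\int_x^\infty(x'-\mathbb E[x\mid y])\rho(x'\mid y)\,\mathrm dx'.$$
The function $\kappa$ is the conditional Stein kernel [21]. Put $\bar\kappa=\mathbb E\kappa$ and
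$$\mathcal H=\operatorname{span}(x,z,\psi)=\mathcal H_Y\oplus\mathbb R\zeta,$$
where the sum is orthogonal. For $f\in\mathcal H$, the derivative $\partial f$ is constant. We have
$$\gamma\kappa-\partial\kappa=\zeta,\qquad \mathbb E[\zeta f]=\bar\kappa\,\partial f,\qquad z/\tau=\psi-t\zeta/\tau^2. \tag{A.1}$$

**Lemma A.1.** *The functions $\psi,\zeta,\gamma$ are odd members of $\mathcal F$, and $\kappa$ is an even member. Moreover, $x$ is the image of a standard Gaussian under an odd smooth map $\mathfrak t$ with $|\mathfrak t'(u)|\le C(1+|u|)$.*

*Proof.* The parities follow from symmetry. For constants $a_1,a_2\asymp1$, the conditional density of $w=x-a_2y$ is proportional to
$$\exp\{-\mathcal U(a_2y+w)+\mathcal U(a_2y)-a_1w^2/2\}.$$
The difference of the two $\mathcal U$ terms and all its $y$-derivatives are $O(|w|)$. So $\mathbb E[x\mid y]-a_2y$ and all its derivatives are bounded. This handles $\psi$ and $\zeta$, and the claim for $\gamma$ is immediate.

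For $w\ge0$,
$$\kappa=\int_0^\infty(\zeta+u)\exp\{-\mathcal U(x+u)+\mathcal U(x)-a_1wu-a_1u^2/2\}\,\mathrm du .$$
The exponential is at most $e^{Cu-a_1u^2/2}$, and differentiating it produces factors bounded by polynomials in $u$. Evenness covers $w\le0$.

Finally, $\mathbb P(x>u)\le Ce^{-\mathcal V(u)}$ for $u\ge0$. The monotone transport map therefore has derivative at most $C$ times the Gaussian hazard rate, which is $O(1+u)$. ∎

Let $\omega$ be a standard Gaussian vector. For a matrix $F(\omega)$, let $\operatorname{Lip}F$ be the random norm of its derivative, from Euclidean to Frobenius norm. The functions to which we apply the next lemma, and their derivatives, have every moment bounded by a power of $n$. For such variables, a bound $\prec B$ is equivalent to the bounds $O(n^dB)$ in $L^q$ for all $d>0$ and $q<\infty$.

**Lemma A.2.** *Suppose that $\operatorname{Lip}F\prec L$.*

*(i) If $F$ is scalar, then $F-\mathbb EF\prec L$.*

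*(ii) If $F$ has $n$ columns, each of norm $\prec B$, and $\mathbb EF^\top F$ is diagonal, then $\|F\|\prec B+\sqrt nL$.*

*Proof.* Pisier's inequality [18, Theorem 2.2] states that, for convex $\Psi$, a locally Lipschitz vector-valued $F$, and an independent copy $\omega'$ of $\omega$,
$$\mathbb E\Psi(F-\mathbb EF)\le\mathbb E\Psi\big(C\,\mathrm dF(\omega)[\omega']\big),$$
where $C$ is an absolute constant. This gives (i).

For (ii), take a $1/2$-net of the unit sphere with at most $5^n$ points $\mathbf c$. Apply the inequality to the vector $(\|F\mathbf c\|)_{\mathbf c}$ with $\Psi=\|\cdot\|_\infty^q$. The Gaussian maximal inequality bounds the largest deviation by $O_\prec(\sqrt nL)$. Also $\mathbb E\|F\mathbf c\|\le(\mathbf c^\top\mathbb E[F^\top F]\mathbf c)^{1/2}\prec B$. ∎

We now represent $Z$ by conditioning the Haar matrix, as is done in [19]. Put $\xi=V^\top X$ and $S=(D-t)/\tau$, so that $Z=VS\xi$. Given $X$, the matrix $\xi$ is uniform subject to $\xi^\top\xi=X^\top X$. Given $(X,\xi)$, the matrix $V$ is uniform subject to $V\xi=X$.

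Let $\xi_0,Z_0$ be standard Gaussian $p\times n$ matrices, with $X,\xi_0,Z_0$ independent. The joint law of $(X,\xi,Z)$ is then realized by
$$\begin{aligned}\xi&=\xi_0(\xi_0^\top\xi_0)^{-1/2}(X^\top X)^{1/2},\\ Z&=X(X^\top X)^{-1}B_1+Z_\perp(Z_\perp^\top Z_\perp)^{-1/2}\big(B_2-B_1(X^\top X)^{-1}B_1\big)^{1/2}.\end{aligned}\tag{A.2}$$
Here $B_k=\xi^\top S^k\xi$ and $Z_\perp=Z_0-X(X^\top X)^{-1}X^\top Z_0$. We take $\omega=(\mathfrak t^{-1}(X),\xi_0,Z_0)$.

A *sign flip* multiplies all three blocks of $\omega$ on the right by a diagonal sign matrix $\Omega$. It preserves the law of $\omega$. We call an $n\times n$ matrix $M(\omega)$ *admissible* if sign flips send it to $\Omega M\Omega$ and
$$\|M\|\prec\epsilon,\qquad M_{\mu\mu}\prec\epsilon\eta,\qquad \operatorname{Lip}M\prec p^{-1/2}.$$
Sums, products, transposes and off-diagonal parts of admissible matrices are admissible. So is the scalar matrix $\epsilon^2$.

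We use the following consequence of the matrix Bernstein inequality [22] and truncation. Consider $p$ independent centered $n\times n$ matrices $T_a$, with $\|T_a\|\prec n$ in all moments and $\|\mathbb ET_aT_a^\top\|+\|\mathbb ET_a^\top T_a\|=O(n)$. Then $\|\sum_aT_a\|\prec\sqrt{np}$.

**Lemma A.3.** *There are admissible $M_1,M_2$ such that $\|Z-Z_0-XM_1-Z_0M_2\|_F\prec p^{-10}$. Moreover, $\xi=\xi_0(1+M)$ with $\|M\|\prec\epsilon$.*

*Proof.* The matrices
$$\frac{X^\top X}p-1,\qquad\frac{X^\top Z_0}p,\qquad\frac{Z_0^\top Z_0}p-1,\qquad\frac{\xi_0^\top\xi_0}p-1,\qquad\frac{\xi_0^\top S\xi_0}p,\qquad\frac{\xi_0^\top S^2\xi_0}p-1$$
are admissible. The norm bounds follow from Bernstein's inequality, since the spike rows contribute $O_\prec(\epsilon^{-1}n/p)=O_\prec(\epsilon)$. The diagonal entries are $O_\prec(p^{-1/2})$. The derivative bounds follow from Lemma A.1 and $\|X\|+\|Z_0\|+\|S^k\xi_0\|\prec\sqrt p$ for $k\le2$.

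Expand the inverses and square roots in (A.2) in power series of these matrices. The constant term in $Z$ is $Z_0$. Since $\epsilon\asymp n^{-(\alpha-1)/2}$, truncation at a large fixed order gives the claim. ∎

For $u\in[0,1]$, put $R=XM_1+Z_0M_2$ and $Z_u=Z_0+uR$. Let $[f]_u$ have entries $f(X_{a\mu},(Z_u)_{a\mu})$. The entries of $[f]_0$ are independent.

**Lemma A.4.** *Let $f_1,f_2\in\mathcal F$ be odd, let $\varphi\in\mathcal F$ be even with $\mathbb E\varphi=0$, and let $M$ be admissible.*

*(i) The entries of $[f_1]$ and $[\varphi]$ are $O_\prec(1)$. Moreover, $\|[f_1]\|\prec\sqrt p$ and $\|[\varphi]\circ([f_2]M)\|\prec\sqrt n$.*

*(ii) The column sums of $[\varphi]$ are $O_\prec(\eta\sqrt{np})$. The matrix $p^{-1}[f_1]^\top[f_2]-\mathbb E[f_1f_2]$ is within $O_\prec(p^{-5})$ of an admissible matrix.*

*(iii) $\big\|[f_1]^\top\big([\varphi]\circ([f_2]M)\big)\big\|\prec\eta\sqrt{np}$.*

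*(iv) If $f_1^{\rm lin}=0$, then $\|[f_1]^\top[f_2]-[f_1]_0^\top[f_2]_0\|\prec\eta\sqrt{np}$.*

*Proof.* By Lemma A.3, we may replace $[\cdot]$ by $[\cdot]_1$. All bounds below are uniform in $u,u'\in[0,1]$.

(i) Call a $p\times n$ matrix $F$ *tame* if sign flips send it to $F\Omega$, its entries are $O_\prec(1)$, and $\operatorname{Lip}F\prec1$. For such $F$, Lemma A.2(ii) gives $\|F\|\prec\sqrt p$. Hence $\operatorname{Lip}(FM)\prec1$.

Each entry of $FM$ has mean zero by sign symmetry, and its gradient is $O_\prec(\|M\|+\sqrt n\operatorname{Lip}M)=O_\prec(\epsilon)$. Thus the entries of $FM$ are $O_\prec(\epsilon)$. Since $X$ and $Z_0$ are tame, the entries of $R$ are $O_\prec(\epsilon)$. It follows that $Z_u$ and $[f_1]_u$ are tame.

The two matrices in the next display have entries $O_\prec(\epsilon)$ and $\operatorname{Lip}\prec1$. Lemma A.2(ii) therefore gives
$$\|[f_1]_u-[f_1]_0\|\prec\sqrt n,\qquad\|[\varphi]_u\circ([f_2]_{u'}M)\|\prec\sqrt n. \tag{A.3}$$

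(ii) Put
$$K_\mu=[f_1]_u^\top\operatorname{diag}([\varphi]_u\mathbf e_\mu)[f_2]_{u'}-p\,\mathbb E[f_1\varphi f_2]\,\mathbf e_\mu\mathbf e_\mu^\top .$$
We claim that
$$\|[f_1]_u^\top[f_2]_{u'}-p\,\mathbb E[f_1f_2]\|+\|K_\mu\|\prec\sqrt{np}. \tag{A.4}$$
At $u=u'=0$, both matrices are centered sums over independent rows, so Bernstein's inequality applies. The general case follows from (A.3) and the entrywise bound $[\varphi]_u-[\varphi]_0=O_\prec(\epsilon)$.

By Taylor's formula, the $\mu$th column sum of $[\varphi]_1$ is
$$O_\prec(\sqrt p)+([\partial_z\varphi]_0^\top R)_{\mu\mu}+O_\prec(p\epsilon^2).$$
By (A.4), the middle term is $O_\prec(p|(M_1)_{\mu\mu}|+p|(M_2)_{\mu\mu}|+n)$. This proves the first claim. Applied to $f_1f_2-\mathbb E[f_1f_2]$, it gives the diagonal bound needed for the second claim. The other requirements follow from (A.4) and tameness.

(iii) We bound $F=[f_1]_u^\top([\varphi]_u\circ([f_2]_{u'}M))$. The diagonal part of $M$ contributes $O_\prec(p\epsilon\eta)=O_\prec(\eta\sqrt{np})$, because $[\varphi]_u\circ[f_2]_{u'}$ is tame. So assume that $M$ has zero diagonal. Then $F\mathbf e_\mu=K_\mu M\mathbf e_\mu$, which has norm $O_\prec(n)$.

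We differentiate the four factors of $F$ in turn. Their contributions to $\operatorname{Lip}F$ are as follows.

- The factor $[f_1]_u$ contributes $O_\prec(\sqrt n)$, by (A.3).
- The factor $[\varphi]_u$ contributes $O_\prec(\sqrt p\,\epsilon)$, by the entrywise bound on $[f_2]_{u'}M$.
- The factor $[f_2]_{u'}$ contributes $O_\prec(\sqrt p\,\|M\|)$.
- The factor $M$ contributes at most $\max_\mu\|K_\mu\|\operatorname{Lip}M$.

Each is $O_\prec(\sqrt n)$. Lemma A.2(ii) gives $\|F\|\prec n=\epsilon\sqrt{np}$.

(iv) The $u$-derivative of $[f_1]_u^\top[f_2]_u$ is
$$([\partial_zf_1]_u\circ R)^\top[f_2]_u+[f_1]_u^\top\big([\partial_zf_2-\mathbb E\partial_zf_2]_u\circ R\big)+(\mathbb E\partial_zf_2)\,[f_1]_u^\top R .$$
Since $\mathbb E\partial_zf_1=\mathbb E[f_1z]=0$, the proof of (iii) bounds the first two terms. Since $f_1^{\rm lin}=0$, (A.4) bounds the last by $O_\prec(\epsilon\sqrt{np})$. Integrating over $u$ completes the proof. ∎

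## Appendix B. Proof of the main results

For any tensor, put
$$W^\circ[\mathsf A]=W[\mathsf A]-\ell(\mathsf A)\sum_{i\le r}\theta_i\mathbf g_i\mathbf g_i^\top .$$
By Lemma A.3, $\mathbf g_i$ is within $O_\prec(\epsilon)$ of $\mathbf g_i^0=n^{-1/2}\xi_0^\top\mathbf e_i$. In particular, $\langle\mathbf g_i,\mathbf g_j\rangle\to\delta_{ij}$. By Lemma A.4(ii), $\|W^\circ[\mathsf A]\|\prec1$.

### B.1 Proof of Theorem 3.2

For $e\in\operatorname{span}(x,z)$, we have $[e]=V\hat e(D)\xi$. With $\bar q=q_{\mathsf A}-\pi(q_{\mathsf A})$, it follows that
$$\sqrt{np}\,W[\mathsf A^{\rm lin}]=\pi(q_{\mathsf A})(X^\top X-p)+\xi^\top\bar q(D)\xi .$$
Bernstein's inequality gives $\|\xi_0^\top\bar q(D)\xi_0\|\prec\sqrt{np}$. Replacing $\xi$ by $\xi_0$ therefore changes $W[\mathsf A^{\rm lin}]$ by $O_\prec(\epsilon)$. The $i$th spike row contributes $\epsilon\bar q(s_i)\mathbf g_i^0\mathbf g_i^{0\top}$, and $\epsilon\bar q(s_i)\to\theta_i$.

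Lemma A.4(iv) applies to every term of $\mathsf A-\mathsf A^{\rm lin}$. We obtain $\|W^\circ[\mathsf A]-W_0\|\to0$, where
$$W_0=W_{\rm iid}\big[\mathsf A-\mathsf A^{\rm lin}+\pi(q_{\mathsf A})\,x\otimes x\big]+\frac1{\sqrt{np}}\sum_{a>r}\bar q(s_a)\big(\xi_0^\top\mathbf e_a\mathbf e_a^\top\xi_0-1\big).$$
Here $W_{\rm iid}$ is defined like $W$, with $[\cdot]_0$ in place of $[\cdot]$.

The matrix $W_0$ is independent of the $\mathbf g_i^0$. It is a sum of independent centered symmetric matrices $T_a$ with $\|T_a\|\prec\epsilon$. Its entries on and above the diagonal are uncorrelated, by sign symmetry and independence of the columns. The off-diagonal variances equal $(\Gamma(\mathsf A,\mathsf A)+o(1))/n$, and the diagonal variances are $O(1/n)$.

We use the spectrum universality theorem of Brailovskaya and van Handel [5, Section 2.2.1, unbounded case]. Put
$$\sigma^2=\|\mathbb EW_0^2\|,\qquad\sigma_*^2=\sup_{\|\mathbf a\|=\|\mathbf b\|=1}\mathbb E(\mathbf a^\top W_0\mathbf b)^2,\qquad\bar R^2=\mathbb E\max_a\|T_a\|^2 .$$
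Let $W_{\rm G}$ be centered Gaussian with the covariance of $W_0$, and let $T$ be deterministic and symmetric. If $\bar R\log^3n\lesssim\sigma$, the expected Hausdorff distance between the spectra of $T+W_0$ and $T+W_{\rm G}$ is
$$O\big(\sigma_*\sqrt{\log n}+\bar R^{1/6}\sigma^{5/6}\log n\big).$$
In our case $\sigma\asymp1$, $\sigma_*=O(n^{-1/2})$ and $\bar R\prec\epsilon$, so this tends to zero.

Up to an error of vanishing norm, $W_{\rm G}$ is a GOE matrix with limiting spectrum $[-2\vartheta,2\vartheta]$. Condition on the $\mathbf g_i^0$ and apply the outlier theorem for the deformed GOE [3]. For fixed $\beta_i\ge0$, this gives, in Hausdorff distance,
$$\operatorname{spec}\Big(W^\circ[\mathsf A]+\sum_i\beta_i\mathbf g_i\mathbf g_i^\top\Big)\to[-2\vartheta,2\vartheta]\cup\{\beta_i+\vartheta^2/\beta_i:\beta_i>\vartheta\}. \tag{B.1}$$

Apply (B.1) with the supercritical $\beta_i$ set to zero. By interlacing, the number of outliers is at most the number of supercritical $\beta_i$. If these are distinct, there is thus exactly one eigenvalue near each isolated point in (B.1). Taking $\beta_i=\theta_i$ proves the eigenvalue claims.

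For $j\le r_+$, the eigenvalue $\lambda_j$ is isolated by a gap of constant order. With probability tending to one, for small fixed $u>0$,
$$\lambda_j(W[\mathsf A]+u\mathbf g_i\mathbf g_i^\top)=\lambda_j+u\langle\mathbf w_j,\mathbf g_i\rangle^2+O(u^2).$$
The left side converges to $\theta_j+u\delta_{ij}+\vartheta^2/(\theta_j+u\delta_{ij})$. Letting $n\to\infty$ and then $u\downarrow0$ gives the overlaps. ∎

### B.2 Integration by parts in the posterior

As in the van Trees inequality [10], we differentiate in the hidden variables while keeping the data fixed. The hidden variables are $\mathbf g=(\mathbf g_1,\dots,\mathbf g_r)$ and $X$. The matrix $X$ lies in the linear space
$$\mathcal L_Y=\{X\in\mathbb R^{p\times n}:Y^\top X\text{ is symmetric}\}.$$
Put $U=[X\ Z]\in\mathbb R^{p\times2n}$.

Let $q_0=1,q_1,q_2$ be the orthonormal polynomials of $\pi$, with positive leading coefficients. The leading coefficient of $q_2$ is $1/\theta_{\min}$. Let $\mathsf Q_k$ be the unique tensor over $\operatorname{span}(x,z)$ with $q_{\mathsf Q_k}=q_k$.

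Let $\xi'$ and $D'$ be $\xi$ and $D$ with the spike indices removed. Define $G=(G_0,G_1,G_2)$ by
$$G_k=\xi'^\top q_k(D')\xi'=X^\top q_k(\widetilde\Sigma^{1/2})X-n\sum_iq_k(s_i)\mathbf g_i\mathbf g_i^\top .$$
Given $\mathbf g$, this is an invertible affine function of $(X^\top X,X^\top Y,Y^\top Y)$. Moreover, in operator norm,
$$(np)^{-1/2}(G_k-p\delta_{k0})=W^\circ[\mathsf Q_k]+O_\prec(\epsilon^{1/2}). \tag{B.2}$$

**A cutoff.** Let
$$\mathfrak r(\xi')=\max_{0\le j\le6}\|p^{-1}\xi'^\top D'^j\xi'-\pi(s^j)\|.$$
By Lemma A.3 and Bernstein's inequality, $\mathfrak r\prec\epsilon$. Fix a small $c_0>0$. Choose a smooth $\chi(\xi')\in[0,1]$ that equals $1$ on $\{\mathfrak r\le c_0\}$ and $0$ on $\{\mathfrak r\ge2c_0\}$. These sets are at distance $\gtrsim\sqrt p$, so we may require $\|\nabla\chi\|\le1$. On the support of $\chi$ we have $U^\top U\ge p/2$, because the spike rows add a positive semidefinite term.

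**The joint density.** For a smooth function $\chi_1$ supported in $\operatorname{supp}\chi$, let $\Phi_{\chi_1}$ be the density of the image of $\chi_1(\xi')\,\mathrm d\xi'$ under $G$. We show below that $G$ is a submersion on this support. Hence $\Phi_{\chi_1}$ is smooth and compactly supported. We claim that
$$\mathbb E[\chi_1F(X,Y,\mathbf g)]=\int F\,\Phi_{\chi_1}(G)\,e^{-\sum\mathcal V(X_{a\mu})}\det(U^\top U)^{-\frac{p-2n-1}2}\,\mathfrak j(Y)\,\mathrm d_{\mathcal L_Y}X\,\mathrm d\mathbf g\,\mathrm dY, \tag{B.3}$$
for a function $\mathfrak j$ that does not depend on $F$ or $\chi_1$.

Indeed, $(V,\xi)$ has law $e^{-\sum\mathcal V(X_{a\mu})}\mathrm dV\mathrm d\xi$. Without the exponential weight, the image of $\chi_1\,\mathrm dV\mathrm d\xi$ in the variables $(X,Y,\mathbf g)$ is invariant under $(X,Y)\mapsto(OX,OY)$, $O\in O(p)$. It is therefore determined by its image in the complete invariant $(G,\mathbf g)$. That image has density proportional to $\Phi_{\chi_1}(G)$.

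The measure $\mathrm d_{\mathcal L_Y}X\,\mathrm d\mathbf g\,\mathrm dY$ is also invariant. To find its image, parametrize $\mathcal L_Y$ by $Y^\top X$ and the component $X_\perp\in\mathbb R^{(p-n)\times n}$ orthogonal to the columns of $Y$. The Wishart Jacobian gives the density $\det(X_\perp^\top X_\perp)^{(p-2n-1)/2}$, times a function of $Y^\top Y$. Finally, $\det(X_\perp^\top X_\perp)=\tau^{2n}\det(U^\top U)/\det(Y^\top Y)$. Taking the ratio of the two image densities proves (B.3).

**The derivative of $\Phi_\chi$.** We use the finite-dimensional form of Malliavin's integration by parts. For a triple $\mathbf K=(K_0,K_1,K_2)$ of symmetric matrices, let $L\mathbf K=\sum_kq_k(D')\xi'K_k$. Write $\{A,B\}=AB+BA$. The operator $\mathcal A=\mathrm dG\circ L$ is
$$(\mathcal A\mathbf K)_j=\sum_k\{\xi'^\top(q_jq_k)(D')\xi',K_k\}.$$
Thus $\mathcal A=2p(1+\mathcal E)$, where $\mathcal E$ has norm $O(\mathfrak r)$ with respect to both the trace and Frobenius norms. For small $c_0$, the operator $\mathcal A$ is invertible on $\operatorname{supp}\chi$. This proves the submersion claim.

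For a fixed triple $\mathbf H$, the vector field $\mathfrak v_{\mathbf H}=L\mathcal A^{-1}\mathbf H$ satisfies $\mathrm dG[\mathfrak v_{\mathbf H}]=\mathbf H$. Testing against smooth functions of $G$ gives
$$\partial_{\mathbf H}\Phi_\chi=\Phi_{\operatorname{div}(\chi\mathfrak v_{\mathbf H})}. \tag{B.4}$$

Put $\mathbf K=\mathcal A^{-1}\mathbf H$, so that $\|\mathbf K\|_1\lesssim\|\mathbf H\|_1/p$. By cyclicity of the trace,
$$\operatorname{div}\mathfrak v_{\mathbf H}=(p-r)\operatorname{tr}K_0-\operatorname{Tr}(\mathcal A^{-1}\mathcal B),\qquad(\mathcal B\mathbf K')_j=\sum_{k,l}\big\{\{\xi'^\top(q_jq_kq_l)(D')\xi',K'_l\},K_k\big\}.$$
Here $\operatorname{Tr}$ is the trace of an operator on triples. The operator $B\mapsto\{B,K_k\}$ has trace norm at most $2n\|K_k\|_1$. The remaining factors in $\mathcal A^{-1}\mathcal B$ have norms $O(1/p)$ and $O(p)$. Hence $\operatorname{Tr}(\mathcal A^{-1}\mathcal B)=O(\epsilon^2\|\mathbf H\|_1)$.

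Expand $(1+\mathcal E)^{-1}$ to first order, and note that $\operatorname{tr}(\mathcal E\mathbf H)_0=p^{-1}\sum_k\operatorname{tr}((G_k-p\delta_{k0})H_k)$. With (B.2), we obtain, uniformly in $\mathbf H$,
$$\operatorname{div}\mathfrak v_{\mathbf H}=\frac12\operatorname{tr}H_0-\frac\epsilon2\sum_k\operatorname{tr}(W^\circ[\mathsf Q_k]H_k)+O_\prec(\epsilon^{3/2}\|\mathbf H\|_1). \tag{B.5}$$

**Moves.** We use two kinds of *move*. The first is a vector field $\delta X=\Delta(X,Y,\mathbf g)\in\mathcal L_Y$, smooth in $X$ wherever $U$ has full rank. The second is a translation $\delta\mathbf g_i=\mathbf w(X,Y)$, for which we set $\Delta=0$. Write $\delta$ for the derivative along the move, and define its score by
$$\mathcal D=\langle[\mathcal V'],\Delta\rangle-\operatorname{div}\Delta+\frac{p-2n-1}2\,\delta\log\det(U^\top U)-\operatorname{div}\mathfrak v_{\mathbf H}\big|_{\mathbf H=\delta G}. \tag{B.6}$$
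Our fields take values in $\mathcal L_Y$ even when $X\notin\mathcal L_Y$. We may therefore compute $\operatorname{div}\Delta$ as $\sum_{a,\mu}\partial\Delta_{a\mu}/\partial X_{a\mu}$.

For fixed $Y$, the density in (B.3) with $\chi_1=\chi$ is smooth and compactly supported in $(X,\mathbf g)$. Indeed, on its support, $n\sum s_i^2\mathbf g_i\mathbf g_i^\top\le Y^\top Y$, the matrix $G_0$ is bounded, and $U^\top U\ge p/2$. Integrate by parts, and apply (B.4) and (B.3) to each coordinate of $\delta G$. This gives
$$\mathbb E[\chi\,\delta F]=\mathbb E\big[F\,(\chi\mathcal D-\langle\mathfrak v_{\delta G},\nabla\chi\rangle)\big].$$

For the moves below, all terms have polynomially bounded moments on $\operatorname{supp}\chi$. The last term is negligible, because $\nabla\chi=0$ outside an event whose probability is smaller than every power of $1/n$.

Now take $F=\tanh\mathcal Z$, where $\mathcal Z(X,Y,\mathbf g)$ is smooth along the move. For a deterministic $B\ge1$, we obtain the criterion
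$$\mathcal D=B\mathcal Z+o_\prec(B)\quad\text{and}\quad\delta\mathcal Z=o_\prec(B)\qquad\Longrightarrow\qquad\mathcal Z\to0. \tag{B.7}$$
Indeed, the hypotheses give $\mathbb E[\chi\,\mathcal Z\tanh\mathcal Z]\to0$.

### B.3 Three orthogonality relations

Put $\mathsf A_{\min}=\theta_{\min}\mathsf Q_2$. Then $\ell(\mathsf A_{\min})=1$, and $\Gamma(\mathsf A_{\min},\mathsf B)=\theta_{\min}^2\ell(\mathsf B)$ for every tensor $\mathsf B$.

**Lemma B.1.** *Fix $i\le r$. Let $\mathbf w\in\mathbb R^n$ and $\hat{\mathbf v}\in\mathbb R^p$ have norm bounded by a constant.*

*(1) If $\mathbf w=\mathbf w(X,Y)$, then $\mathbf w^\top(1-\theta_i\theta_{\min}^{-2}W^\circ[\mathsf A_{\min}])\mathbf g_i\to0$.*

*(2) Suppose that $\mathbf w=\mathbf w(Y)$, and that the tensor $\mathsf C\in\operatorname{Sym}^2\mathcal H$ is $\Gamma$-orthogonal to $\operatorname{Sym}^2\mathcal H_Y$. Then $\mathbf w^\top W^\circ[\mathsf C]\mathbf g_i\to0$.*

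*(3) If $\hat{\mathbf v}=\hat{\mathbf v}(Y)$, then $p^{-1/2}\hat{\mathbf v}^\top[\zeta]\mathbf g_i\to0$.*

*Proof.* In each part, let $\mathcal Z$ be the quantity in question. Put $H=\mathbf w\mathbf g_i^\top+\mathbf g_i\mathbf w^\top$, so that $\|H\|_1\prec1$.

For (1), use the move $\delta\mathbf g_i=\mathbf w$. Then $\delta G_k=-nq_k(s_i)H$, and $\epsilon q_k(s_i)=\delta_{k2}\theta_i/\theta_{\min}+O(\epsilon^{1/2})$. By (B.5), $\mathcal D=n\mathcal Z+O_\prec(n\epsilon^{1/2})$. Since $\delta\mathcal Z\prec1$, (B.7) applies.

For (2), define $\mathsf B\in\operatorname{Sym}^2\mathcal H$ by $(\mathsf B,\cdot)=\Gamma(\mathsf C,\cdot)$. It is orthogonal to $\operatorname{Sym}^2\mathcal H_Y$. Hence $\mathsf B=\zeta\otimes f+f\otimes\zeta$ for some $f\in\mathcal H$ with bounded coefficients. Moreover,
$$\mathsf C=\mathsf B-\mathsf B^{\rm lin}+\sum_k(\mathsf B,\mathsf Q_k)\mathsf Q_k. \tag{B.8}$$
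To check this, pair the right side with any $\mathsf A$ under $\Gamma$. Since $\mathsf A^{\rm lin}=\sum_k\pi(q_kq_{\mathsf A})\mathsf Q_k$, the result is $(\mathsf B,\mathsf A)$.

We treat (2) and (3) together, setting
$$A=[f]H\quad\text{in (2)},\qquad A=\sqrt p\,\hat{\mathbf v}\mathbf g_i^\top\quad\text{in (3)}.$$
In both cases $\|A\|_1\prec\sqrt p$. Also $\partial A_{a\mu}/\partial X_{a\mu}=d_\mu$, where $d_\mu=(\partial f)H_{\mu\mu}$ in (2) and $d_\mu=0$ in (3). Thus $\sum_\mu|d_\mu|\prec1$.

Let $P$ be the orthogonal projection onto the column space of $U$, and define
$$N=[\kappa-\bar\kappa]\circ A,\qquad A'=\tfrac12Y(Y^\top Y)^{-1}(Y^\top A-A^\top Y).$$
We use the move
$$\Delta=\Delta_1+\Delta_2,\qquad\Delta_1=\bar\kappa(A-A'),\qquad\Delta_2=(1-P)N.$$
Both parts lie in $\mathcal L_Y$, and $\|\Delta\|_F\prec\sqrt p$. We compare their scores with $\mathcal D_0(\Delta)=\langle[\gamma],\Delta\rangle-\operatorname{div}\Delta$.

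*Step 1: the main term.* By (A.1) and Lemma A.4(ii),
$$\mathcal D_0([\kappa]\circ A)=\langle[\zeta],A\rangle-\sum_\mu d_\mu\sum_a[\kappa]_{a\mu}=\begin{cases}\frac12\sqrt{np}\,\operatorname{tr}(W[\mathsf B]H)+o_\prec(\sqrt{np})&\text{in (2)},\\ p\,\mathcal Z&\text{in (3)}.\end{cases}\tag{B.9}$$

*Step 2: the field $\Delta_2$.* Since $U^\top\Delta_2=0$, the last two terms of (B.6) vanish. Let $\mathbb U=[X\ Y]$, and let $X^+$ be the first block of $\mathbb U(\mathbb U^\top\mathbb U)^{-1}$. We have
$$\mathrm dP=(1-P)\,\mathrm dX\,X^{+\top}+X^+\mathrm dX^\top(1-P).$$
Row $a$ of $N$ depends on $X$ only through row $a$, and $(1-P)X^+=0$. Therefore
$$\operatorname{div}\Delta_2=\sum_{a,\mu}(1-P_{aa})\frac{\partial N_{a\mu}}{\partial X_{a\mu}}-(p-2n)\langle X^+,N\rangle .$$
Since $(1-P)[\mathcal V']=(1-P)[\gamma]$, it follows that
$$\mathcal D(\Delta_2)-\mathcal D_0(N)=-\langle\mathbb UM,N\rangle+\sum_{a,\mu}P_{aa}\frac{\partial N_{a\mu}}{\partial X_{a\mu}},\qquad M=(\mathbb U^\top\mathbb U)^{-1}\begin{pmatrix}X^\top[\gamma]-(p-2n)\\Y^\top[\gamma]\end{pmatrix}.$$

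We have $P_{aa}\prec n/p$. The sum on the right is thus
$$\langle\operatorname{diag}(P_{aa})[\partial\kappa],A\rangle+O_\prec(n)=O_\prec(n),$$
by Lemma A.4(i) for the odd function $\partial\kappa$.

Next, $\mathbb E[x\gamma]=1$ and $\mathbb E[y\gamma]=0$. By Lemma A.4(ii) and a truncated Neumann series, both blocks of $M$ are within $O_\prec(p^{-5})$ of admissible matrices. Write $\langle\mathbb UM,N\rangle=\langle[\kappa-\bar\kappa]\circ(\mathbb UM),A\rangle$. Applying Lemma A.4(iii) in case (2), and Lemma A.4(i) in case (3), we get
$$\mathcal D(\Delta_2)-\mathcal D_0(N)=\begin{cases}o_\prec(\sqrt{np})&\text{in (2)},\\O_\prec(\sqrt{np})&\text{in (3)}.\end{cases}\tag{B.10}$$

*Step 3: the correction $A'$.* By Lemma A.4(ii) and the symmetry of $H$, the norm $\|Y^\top A-A^\top Y\|_1$ is $O_\prec(\sqrt{np})$ in (2). It is $O_\prec(p)$ in (3). Also $\|Y^\top[\gamma]\|\prec\sqrt{np}$, and direct differentiation gives $\operatorname{div}A'=\frac{n-1}2\sum_\mu d_\mu$. Hence
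$$\mathcal D_0(A')=\begin{cases}O_\prec(n)&\text{in (2)},\\O_\prec(\sqrt{np})&\text{in (3)}.\end{cases}\tag{B.11}$$

*Step 4: the field $\Delta_1$.* Along this field, $\delta Z=-t\Delta_1/\tau$ and $\|\delta(U^\top U)\|_1\prec p$. Put $W_U=(U^\top U-p)/\sqrt{np}$. Then
$$\langle[\mathcal V']-[\gamma],\Delta_1\rangle=-\tfrac12\operatorname{tr}\delta(Z^\top Z),\qquad(p-2n-1)(U^\top U)^{-1}=1-\epsilon W_U+O_\prec(\epsilon^2).$$
Insert these identities and (B.5) into (B.6). The leading traces cancel, because $\operatorname{tr}\delta(U^\top U)=\operatorname{tr}\delta G_0+\operatorname{tr}\delta(Z^\top Z)$. What remains is
$$\mathcal D(\Delta_1)-\mathcal D_0(\Delta_1)=\frac\epsilon2\Big\{\sum_k\operatorname{tr}(W^\circ[\mathsf Q_k]\,\delta G_k)-\operatorname{tr}\big(W_U\,\delta(U^\top U)\big)\Big\}+o_\prec(\sqrt{np}). \tag{B.12}$$
In case (3), this is $O_\prec(\sqrt{np})$.

In case (2), take $e,e'\in\operatorname{span}(x,z)$. We have $\delta[e]=(\partial e)\Delta_1$ and $\|A'\|_1\prec\sqrt n$. By Lemma A.4(ii) and (A.1), in trace norm,
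$$\delta([e]^\top[e'])=p\big(\mathbb E[\zeta e]\,\mathbb E[fe']+\mathbb E[\zeta e']\,\mathbb E[fe]\big)H+O_\prec(\sqrt{np})=p\,(\mathsf B,e\otimes e')H+O_\prec(\sqrt{np}).$$
So in case (2), the right side of (B.12) equals
$$\tfrac12\sqrt{np}\,\operatorname{tr}\Big(\Big(\sum_k(\mathsf B,\mathsf Q_k)W^\circ[\mathsf Q_k]-W[\mathsf B^{\rm lin}]\Big)H\Big)+o_\prec(\sqrt{np}). \tag{B.13}$$

*Step 5: conclusion.* Note that $\Delta_1+N=[\kappa]\circ A-\bar\kappa A'$.

In case (2), combine (B.8)–(B.13) with $\ell(\mathsf B-\mathsf B^{\rm lin})=0$. This gives $\mathcal D(\Delta)=\sqrt{np}\,\mathcal Z+o_\prec(\sqrt{np})$. Also $\delta\mathcal Z\prec n^{-1/2}\|\Delta\|_F\prec\sqrt{p/n}$.

In case (3), we get $\mathcal D(\Delta)=p\,\mathcal Z+O_\prec(\sqrt{np})$ and $\delta\mathcal Z\prec1$.

Criterion (B.7) proves both claims. ∎

### B.4 Proof of Theorem 3.3

**The scores.** By Lemma 2.3(1), the tensor $\mathsf C=\theta_{\min}^{-2}\mathsf A_{\min}-\theta_*^{-2}\mathsf A_*$ is $\Gamma$-orthogonal to $\operatorname{Sym}^2\mathcal H_Y$. Combine parts (1) and (2) of Lemma B.1, and use $\langle\mathbf g_i,\mathbf g_j\rangle\to\delta_{ij}$. With $W=W[\mathsf A_*]$ and $\vartheta=\theta_*$, we obtain
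$$\mathbf w^\top\Big(\theta_i+\frac{\vartheta^2}{\theta_i}-W\Big)\mathbf g_i\to0\qquad\text{for every bounded observable }\mathbf w. \tag{B.14}$$
We claim that every observable $\mathbf w$ with $\|\mathbf w\|\le1$ satisfies
$$\langle\mathbf w,\mathbf g_i\rangle^2\le\Big(1-\frac{\vartheta^2}{\theta_i^2}\Big)_++o_{\mathbb P}(1). \tag{B.15}$$

Put $\mu_i=\theta_i+\vartheta^2/\theta_i$, and let $E_d$ be the spectral projection of $W$ onto $[\mu_i-d,\infty)$. The vector $(\mu_i-W)^{-1}(1-E_d)\mathbf w$ is observable and has norm at most $1/d$. By (B.14), $\mathbf w^\top(1-E_d)\mathbf g_i\to0$. It therefore suffices to bound $\|E_d\mathbf g_i\|^2$.

If $\theta_i\ne\vartheta$, then $\mu_i>2\vartheta$. For small $d$, the range of $E_d$ is spanned by outlier eigenvectors with probability tending to one. Theorem 3.2 then gives (B.15).

If $\theta_i=\vartheta$, let $E_d'$ be $E_d$ with the $r_+$ outlier directions removed. Those directions have vanishing overlap with $\mathbf g_i$. Apply the min–max principle on the span of $\mathbf w_1,\dots,\mathbf w_{r_+},E_d'\mathbf g_i$. For small fixed $u>0$, (B.1) gives
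$$2\vartheta-d+u\|E_d'\mathbf g_i\|^2\le\lambda_{r_++1}(W+u\mathbf g_i\mathbf g_i^\top)+o_{\mathbb P}(1)\le2\vartheta+\frac{u^2}\vartheta+o_{\mathbb P}(1).$$
Take $u=\sqrt d$ and let $d\downarrow0$. This proves (B.15).

**The eigenvectors.** Given $(\xi,X,Y)$, the matrix $V$ is uniform subject to $V\xi=X$ and $VD\xi=Y$. So $(1-P)\mathbf v_i$ is conditionally isotropic in a space of dimension $p-2n$. For any estimator $\hat{\mathbf v}(X,Y)$, it follows that
$$\mathbb E\langle\hat{\mathbf v},(1-P)\mathbf v_i\rangle^2\le\frac1{p-2n}=o(\epsilon).$$

Next, $X^\top\mathbf v_i=\sqrt n\,\mathbf g_i$ and $Z^\top\mathbf v_i=\sqrt n\,(s_i-t)\mathbf g_i/\tau$. Since $U^\top U=p(1+O_\prec(\epsilon))$,
$$P\mathbf v_i=U(U^\top U)^{-1}U^\top\mathbf v_i=\frac{\sqrt{\theta_i\epsilon}}{\tau\sqrt p}Z\mathbf g_i+O_\prec(\epsilon).$$
Consequently,
$$\phi^{1/4}\langle\hat{\mathbf v},\mathbf v_i\rangle=\frac{\sqrt{\theta_i}}{\tau\sqrt p}\,\hat{\mathbf v}^\top Z\mathbf g_i+o_{\mathbb P}(1). \tag{B.16}$$
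If $\hat{\mathbf v}=\hat{\mathbf v}(Y)$, then (A.1) and Lemma B.1(3) turn this into
$$\phi^{1/4}\langle\hat{\mathbf v},\mathbf v_i\rangle=\sqrt{\theta_i}\,\big\langle p^{-1/2}[\psi]^\top\hat{\mathbf v},\mathbf g_i\big\rangle+o_{\mathbb P}(1).$$

By Lemma A.4(ii), $p^{-1}[\psi]^\top[\psi]=\mathcal I+O_\prec(\epsilon)$. The observable vector $p^{-1/2}[\psi]^\top\hat{\mathbf v}$ thus has norm at most $\sqrt{\mathcal I}+o_{\mathbb P}(1)$, and (B.15) proves (i).

For $\hat{\mathbf v}=\hat{\mathbf v}_i$, this vector equals $\sqrt{\mathcal I}\,\mathbf w_i+o_{\mathbb P}(1)$. Theorem 3.2 then proves (ii). ∎

### B.5 Proof of Theorem 3.4

(i) First let $X$ be standard Gaussian and observed. Then $W=W[\mathsf A_{\min}]$ is observable, and Lemma B.1(1) gives (B.14) with $\vartheta=\theta_{\min}$. The proof of (B.15) applies unchanged. The claim follows from (B.16) and $\|Z\|/\sqrt p\to1$.

The bound holds for every sequence of estimators, so it is uniform over them. It therefore also holds for randomized estimators.

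For general $X$, let $X'$ be an independent standard Gaussian matrix. Choose an orthogonal matrix $O=O(X,X')$, measurably, such that the columns of $O^\top X$ lie in the column space of $X'$. Then $OV$ is Haar distributed and independent of $(X,X')$. Moreover, $\widetilde\Sigma^{1/2}O^\top X$ can be computed from $X$, $X'$ and $\widetilde\Sigma^{1/2}X'$. Thus
$$O^\top\hat{\mathbf v}\big(X,\,O\widetilde\Sigma^{1/2}O^\top X\big)$$
is a randomized estimator in the Gaussian problem. Its overlap with $\mathbf v_i$ has the same law as that of $\hat{\mathbf v}(X,Y)$, which proves (i).

(ii) For $d\in(0,1)$, let $x_d$ take each of the values $\pm d^{-1/2}$ with probability $d/2$, and the value $0$ otherwise. Put $x=\sqrt{1-d}\,x_d+\sqrt d\,z'$, with $z'$ an independent standard Gaussian. This law satisfies Assumption 2.1 (v).

For small $d$, thresholding $y$ recovers $x_d$ except with probability $O(e^{-c/d})$. Hence
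$$\mathbb E\zeta^2=O(d+d^{-1}e^{-c/d})\to0\qquad(d\downarrow0).$$
By (A.1), $1-\tau^2\mathcal I=t^2\,\mathbb E\zeta^2/\tau^2$. So $\mathcal I\to\tau^{-2}$ and $\nu\to0$. Comparing (2.2) with (2.3) gives $\theta_*\to\theta_{\min}$, and Theorem 3.3(ii) completes the proof. ∎
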